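# On the limits of upper-bound invariants: parametric timed language inclusion is undecidable with one clock and one parameter

Claude

*Autonomous unpublished manuscript*

**Abstract.** André, Lime and Ramparison introduced parametric timed automata that have no guards and only upper bounds in their invariants, and obtained exact parameter synthesis for reachability. We show that this cannot be extended to comparing the finite timed languages of two such automata. It is undecidable whether inclusion holds for some parameter valuation, and whether it holds for all of them. One clock per automaton, one shared parameter and non-strict invariants suffice, and the included automaton can be a fixed one with a single location. Equivalence is undecidable too. With one clock and one parameter, the possible sets of integer solutions are exactly the sets recognizable in nondeterministic linear space. In contrast, for automata without silent transitions that share no parameter, both inclusion questions are decidable for any number of clocks. As an application, we prove that equivalence of desert automata is undecidable.

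## I. Introduction

Parametric timed automata (PTAs) [AHV93] describe real-time systems in which some delays are unknown. Their reachability problem is undecidable with three clocks and one parameter [BBLS15] and, over discrete time, with two clocks and two parameters [TW26].

André, Lime and Ramparison [ALR19] proposed to forbid guards and to allow only upper bounds in invariants. The resulting automata, called $\mathrm{PTA}_I^U$s, express deadlines and nothing else. Every run can be replayed without letting time pass, which makes reachability easy and allows exact synthesis. The same authors show that nested TCTL is undecidable. That proof uses three clocks. It recovers the missing lower bounds by pairing strict with non-strict invariants and letting the formula discard runs that move too early.

This leaves the case where the specification, like the system, consists of deadlines only. Verification is then a timed language inclusion between two $\mathrm{PTA}_I^U$s. Both languages are closed under shortening delays, and both grow with the parameters. Neither automaton can object to an event for coming too early.

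Earlier results do not cover this case. Inclusion is undecidable for general timed automata [AD94], and decidable over finite words when the specification has one clock [OW04]. MTL model checking is undecidable for PTAs with one clock and one parameter [Qua14]. Both negative results concern specifications that can impose exact delays. For one-clock PTAs, preservation of the untimed language is decidable [ALM20]. So is the comparison of sets of execution times, if there is a single integer parameter [AAL24].

**Contribution.** We consider finite timed words and nondeterministic automata without silent transitions. We prove the following.

1. Inclusion for some valuation and inclusion for all valuations are undecidable for $\mathrm{PTA}_I^U$s with one clock and one shared parameter, integer or rational (Theorem 1). The system is a fixed one-location automaton, and the only invariants of the specification are $x\le1$ and $x\le p$. Equivalence is also undecidable (Corollary 1).
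2. With one clock and one parameter, the sets of integer valuations for which inclusion holds are exactly the sets in $\mathrm{NSPACE}(n)$, with integers written in binary (Theorem 2).
3. If no parameter is shared, both inclusion problems are decidable for any numbers of clocks and parameters (Theorem 3). So neither the clock nor the shared parameter of Theorem 1 can be removed.
4. Comparison and equivalence of the desert automata of Bala and Kirsten [Bal04, Kir04] are undecidable (Theorem 4). Krob proved the corresponding result for distance automata [Kro94]. We believe that the question for desert automata goes back to Kirsten [Kir04, Kir05], and we know of no earlier answer.

The reduction borrows several ideas. Counters are stored as offsets from a period, as in [AHV93, BBLS15], and the parameter is compared with a step counter, as in [ALM20]. Counters are paired with their complements [Lip76], and nondeterminism looks for an error in a proposed computation [ABK11]. The new ingredient is a way to detect errors with upper bounds alone: a run that gains time on a periodic signal eventually sees two signals within one of its own cycles.

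**Outline.** Section II gives the definitions. Section III proves undecidability and characterizes the solution sets. Section IV treats automata without shared parameters. Section V deals with desert automata, and Section VI concludes.

## II. Preliminaries

### A. Automata with upper-bound invariants

An *upper bound* on a clock $x$ is an inequality $x\triangleleft\sum_i\alpha_ip_i+d$, where $\triangleleft\in\{<,\le\}$, the $p_i$ are parameters, $\alpha_i\in\{0,1\}$ and $d\in\mathbb Z$. It is *parametric* if some $\alpha_i$ is 1. A *valuation* gives each parameter a non-negative rational value.

**Definition 1** (after [ALR19]). A $\mathrm{PTA}_I^U$ has finite sets of actions, locations, clocks and parameters, an initial location, and a set of accepting locations. Each location has an *invariant*, which is a possibly empty conjunction of upper bounds. Each edge has a source, a target, an action and a set of clocks to reset. Edges have no guards.

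Accepting locations replace the location labels of [ALR19]. Corollary 1 shows that undecidability does not depend on them.

### B. Timed languages

A *timed word* is a sequence $(a_1,t_1)\cdots(a_n,t_n)$ of *events*, with real timestamps $0=t_0\le t_1\le\dots\le t_n$. A run on it starts in the initial location with all clocks at 0, and takes an edge labeled $a_j$ at time $t_j$ for each $j$. Clocks advance at rate 1, and the invariant of the current location must hold at all times. The run stops at time $t_n$ and accepts if it is then in an accepting location.

We write $\mathcal L_v(\mathcal A)$ for the set of words accepted under the valuation $v$. When there is a single parameter $p$, we identify $v$ with the value of $p$. When there is none, we omit the subscript.

### C. Problems

Let $\mathrm{Incl}(\mathcal A,\mathcal B)=\{v\mid\mathcal L_v(\mathcal A)\subseteq\mathcal L_v(\mathcal B)\}$.

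> **Inclusion-emptiness problem**
> INPUT: two $\mathrm{PTA}_I^U$s $\mathcal A$ and $\mathcal B$
> PROBLEM: is $\mathrm{Incl}(\mathcal A,\mathcal B)$ empty?

> **Inclusion-universality problem**
> INPUT: two $\mathrm{PTA}_I^U$s $\mathcal A$ and $\mathcal B$
> PROBLEM: does $\mathrm{Incl}(\mathcal A,\mathcal B)$ contain every valuation?

The two *equivalence* problems are defined with $=$ in place of $\subseteq$.

## III. Counting with upper bounds

In this section there is one clock $x$ and one parameter $p$, and we put $T=p+1$.

The system is always the *watchdog* $\mathcal W$. It has a single location, initial and accepting, with invariant $x\le p+1$. It has three self-loops. Those labeled by the *markers* $0$ and $1$ reset $x$, and the one labeled by the *filler* $\bullet$ does not. Thus $\mathcal W$ accepts a word iff each event occurs at most $T$ after the previous marker, or after time 0 if there is no previous marker.

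### A. Transforming load systems into invariants

**Definition 2.** A *load system* consists of:

- a finite alphabet $\Gamma$ containing a letter $\#$;
- a regular language $R\subseteq\Gamma^*\#\#$ that is closed under inserting $\#$ anywhere;
- a finite nonempty set $\Omega$ of *weights* $\omega:\Gamma\to\{0,1,-1,p,-p\}$, all with $\omega(\#)=0$.

Weights extend additively to words. Given a value of $p$, a word is *$p$-safe* if $\omega(f)<T$ for every $\omega\in\Omega$ and every factor (contiguous subword) $f$.

Inserting or deleting $\#$ does not affect safety. Given a load system, we build an automaton $\mathcal B$ over $\{0,1,\bullet\}$ that looks for violations of safety.

**Decoding.** Write $\Gamma=\{\gamma_0,\dots,\gamma_{g-1}\}$. A marker $0$ stands for $\#$. A marker $1$ stands for $\gamma_r$, where $r$ is the number of markers $0$ since the previous $1$ (or since the beginning), modulo $g$. The *message* of a timed word is the resulting word over $\Gamma$, with one letter per marker.

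The finite control of $\mathcal B$ decodes markers as it reads them, so we speak of "a marker $a\in\Gamma$". Every word over $\Gamma$ becomes a message when $r$ copies of $\#$ are inserted before each $\gamma_r$. Hence, if $R$ contains a $p$-safe word, it contains a $p$-safe message.

**Hops.** A *hop with bound* $d\in\{1,p\}$ uses two locations: *wait*, with invariant $x\le d$, and *last*, with no invariant. The hop starts at some event by resetting $x$ and entering either location. It then reads the following events. After an event read in *wait*, it stays in *wait* or moves to *last*, without reset. An event read in *last* ends the hop.

A hop that starts at time $s$ has two properties.

- **(H1)** It can be executed so that it reads every subsequent event of timestamp at most $s+d$ and, if it ends, ends at a time at least $s+d$. We call this execution *greedy*.
- **(H2)** If consecutive events are at most $\eta$ apart, then in any execution it reads only events of timestamp at most $s+d+\eta$.

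For (H1), choose *wait* exactly when there is a next event and its timestamp is at most $s+d$. For (H2), events read in *wait* have timestamp at most $s+d$. The event read in *last* immediately follows one of them, or the starting event.

**Strides.** Fix $\omega\in\Omega$. A *stride for* $a\in\Gamma$ is a sequence of hops, each starting at the event that ends the previous one. Their bounds are as follows, and always add up to $T+\omega(a)$.

| $\omega(a)$ | $0$ | $1$ | $-1$ | $p$ | $-p$ |
|---|---|---|---|---|---|
| bounds | $p,1$ | $p,1,1$ | $p$ | $p,p,1$ | $1$ |

**Runners.** The *runner* for $\omega$ reads events in a location without invariant. At a marker $a$ of its choice, it starts a stride for $a$. During a stride it remembers the markers read, not counting the starting event.

- As soon as a stride reads a second marker, the runner moves to a sink. The sink has no invariant and loops on every action. It is the runner's only accepting location.
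- If a stride ends having read exactly one marker $b$, a stride for $b$ starts at its last event.
- If a stride ends having read no marker, the run is discarded.

A location of the runner thus records the letter of the stride, the index of the hop, the marker read so far (if any), the mode *wait* or *last*, and the state of the decoder.

The automaton $\mathcal B$ is the union of the runners and of an automaton without invariants that accepts the words whose message is not in $R$. The initial locations of these components have no invariant, so the union can be formed with one fresh initial location. The only invariants of $\mathcal B$ are $x\le1$ and $x\le p$, and its accepting locations have none.

**Example 1.** Let $p$ be an integer. Suppose that markers of weight 1 arrive exactly $T$ apart, with very closely spaced fillers. Each stride lasts at most about $T+1$, so the runner gains at most about one time unit per marker. It needs $p+1$ strides before one of them can contain two markers. Its upper bounds on time thus enforce a *lower* bound on the number of letters. If the markers come early, a greedy runner only catches up sooner.

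### B. Characterization of the transformation

**Lemma 1.** For every $p\ge0$, we have $\mathcal L_p(\mathcal W)\subseteq\mathcal L_p(\mathcal B)$ iff $R$ contains no $p$-safe word.

*Proof.* For a timed word with message $a_1\cdots a_n$, let $\tau_k$ be the timestamp of the $k$-th marker. *Block $k$* consists of that marker and the fillers that immediately follow it.

($\Leftarrow$) Let $w\in\mathcal L_p(\mathcal W)$, so that $\tau_{k+1}\le\tau_k+T$ for all $k<n$. If the message of $w$ is not in $R$, then $\mathcal B$ accepts $w$. Otherwise the message is not $p$-safe. Choose $\omega$ for which some factor has weight at least $T$, and let $a_i\cdots a_j$ be a shortest such factor.

Put $S_k=\omega(a_i\cdots a_k)$ and $S_{i-1}=0$. We have $S_k\ge0$ for $i\le k\le j$, since a prefix of negative weight could be removed. Similarly $a_j\ne\#$. The message ends with $\#\#$, so $j\le n-2$.

Start the runner for $\omega$ at marker $i$, and execute all hops greedily. We claim that for each $k=i,\dots,j$, unless the sink has already been reached, a stride for $a_k$ starts in block $k$ at a time
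$$s_k\ge\tau_k+S_{k-1}.$$

This holds for $k=i$. Suppose that such a stride starts for some $k$. Then
$$s_k+T+\omega(a_k)\ \ge\ \tau_k+T+S_k\ \ge\ \tau_{k+1}+S_k .$$
By (H1), unless it reaches the sink, the stride reads all subsequent events of timestamp at most $\tau_{k+1}+S_k$, and does not end before that time. As $S_k\ge0$, it reads marker $k+1$. If it also reads marker $k+2$, it reaches the sink. Otherwise, since marker $k+2$ exists, the stride ends in block $k+1$ at a time at least $\tau_{k+1}+S_k$. A stride for $a_{k+1}$ starts there, which proves the claim.

For $k=j$ we have $\tau_{j+1}+S_j\ge\tau_{j+1}+T\ge\tau_{j+2}$. This stride therefore reads marker $j+2$, and $\mathcal B$ accepts $w$.

($\Rightarrow$) Suppose that $R$ contains a $p$-safe word, and hence a $p$-safe message $a_1\cdots a_n$. Choose $\delta>0$ such that every factor has all its weights at most $T-\delta$. Choose $\eta>0$ such that $T/\eta$ is an integer and $3n\eta<\delta$.

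Let $w$ have one event at each multiple of $\eta$ in $[0,(n-1)T]$. The event at $\tau_k=(k-1)T$ is the marker $a_k$, and the others are fillers. Then $w\in\mathcal L_p(\mathcal W)$. Its message is in $R$, so only a runner could accept it.

Consider any run of the runner for some $\omega$, started at marker $i$. Before the sink is reached, every completed stride that lets the run continue reads exactly one marker. The successive strides are therefore for $a_i,a_{i+1},\dots$, and the one for $a_k$ starts in block $k$. A stride has at most three hops. By (H2), every event read by the stride for $a_k$ has timestamp at most
$$\tau_i+\sum_{r=i}^k\bigl(T+\omega(a_r)+3\eta\bigr)\ \le\ \tau_k+T+(T-\delta)+3n\eta\ <\ \tau_k+2T .$$
This stride cannot read marker $k+2$. So the sink is never reached, and $w\notin\mathcal L_p(\mathcal B)$. ∎

### C. Encoding counters

A *counter program* is a regular language over the instructions $\mathsf{inc}_c$, $\mathsf{dec}_c$, $\mathsf{zero}_c$ and $\mathsf{full}_c$, where $c$ ranges over finitely many counters. The value of $c$ after a sequence of instructions is the number of $\mathsf{inc}_c$ minus the number of $\mathsf{dec}_c$. A sequence is *$(m,m')$-valid* if:

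- all counters stay in $[0,m']$;
- each $\mathsf{zero}_c$ occurs when $c=0$;
- each $\mathsf{full}_c$ occurs when $c\ge m$.

**Lemma 2.** From a counter program $P$ one can construct a load system such that, for every $p\ge0$:

1. if $P$ contains a $(\lfloor p\rfloor,\lfloor p\rfloor)$-valid sequence, then $R$ contains a $p$-safe word;
2. if $R$ contains a $p$-safe word, then $P$ contains a $(\lfloor p\rfloor,\lceil p\rceil)$-valid sequence.

*Proof.* Each counter $c$ has two weights, $\omega_c$ and $\bar\omega_c$. The letters other than $\#$ are listed below, and all unlisted weights are 0.

- $\mathsf{init}$ has weight $p$ under every $\bar\omega_c$.
- $\mathsf{inc}_c$ has weight $1$ under $\omega_c$ and $-1$ under $\bar\omega_c$. The letter $\mathsf{dec}_c$ has the opposite weights.
- For each $\omega\in\Omega$, the letters $\mathsf{up}_\omega$ and $\mathsf{down}_\omega$ have weights $p$ and $-p$ under $\omega$.

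To encode a sequence, replace $\mathsf{zero}_c$ by $\mathsf{up}_{\omega_c}\mathsf{down}_{\omega_c}$ and $\mathsf{full}_c$ by $\mathsf{up}_{\bar\omega_c}\mathsf{down}_{\bar\omega_c}$. Then put $\mathsf{init}$ in front and $\#\#$ at the end. Let $R$ consist of the encodings of the sequences of $P$, with letters $\#$ inserted arbitrarily.

Consider a nonempty prefix of an encoding, at which $c$ has value $k$. Its weight is $k$ under $\omega_c$, except in the middle of $\mathsf{zero}_c$, where it is $k+p$. Its weight is $p-k$ under $\bar\omega_c$, except in the middle of $\mathsf{full}_c$, where it is $2p-k$.

For a $(\lfloor p\rfloor,\lfloor p\rfloor)$-valid sequence, all prefix weights lie in $[0,T)$. The weight of a factor is a difference of two prefix weights, so it is less than $T$. This proves 1.

In a $p$-safe encoding, all prefix weights are less than $p+1$. Since $k$ is an integer:

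- $k<p+1$ gives $k\le\lceil p\rceil$, and $p-k<p+1$ gives $k\ge0$;
- at $\mathsf{zero}_c$, the inequality $k+p<p+1$ gives $k=0$;
- at $\mathsf{full}_c$, the inequality $2p-k<p+1$ gives $k\ge\lfloor p\rfloor$.

This proves 2. ∎

### D. Undecidability

**Theorem 1.** Given a one-clock $\mathrm{PTA}_I^U$ $\mathcal B$ whose only invariants are $x\le1$ and $x\le p$, it is undecidable whether $\mathrm{Incl}(\mathcal W,\mathcal B)$ contains every valuation. It is also undecidable whether this set is empty. Both statements hold whether $p$ ranges over $\mathbb Q_{\ge0}$ or over $\mathbb N$.

*Proof.* We reduce from the halting problem for deterministic two-counter machines started with both counters at zero [Min67]. View the machine as a graph. An increment is an edge labeled $\mathsf{inc}_c$, and a conditional decrement is a pair of edges labeled $\mathsf{zero}_c$ and $\mathsf{dec}_c$. The halting state has no outgoing edge. A path from the initial state whose label is valid, for any bounds, is a prefix of the computation of the machine. In both cases below, $\mathcal B$ is obtained from $P$ by Lemmas 2 and 1.

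*Universality.* Let $P$ consist of the labels of the paths from the initial state to the halting state. If the machine does not halt, $P$ has no valid sequence, so inclusion holds for all $p$. If it halts after $N$ steps, $P$ has an $(N+1,N+1)$-valid sequence, so inclusion fails for $p=N+1$.

*Emptiness.* Add a third counter $e$. Let $P$ consist of the labels of all finite paths from the initial state, with $\mathsf{inc}_e$ inserted after each step and $\mathsf{full}_e$ appended.

If the machine does not halt, its first $\lfloor p\rfloor$ steps give a $(\lfloor p\rfloor,\lfloor p\rfloor)$-valid sequence. So inclusion fails for all $p$. If it halts after $N$ steps, then $e\le N$ in every valid sequence. No sequence is then $(N+1,N+1)$-valid, so inclusion holds for $p=N+1$. ∎

Both reductions still work when $p\ge1$ is imposed. Multiplying all times by $q=1/p$ turns the bounds $1,p,p+1$ into $q,1,1+q$. So the two problems also remain undecidable for a rational parameter confined to $(0,1]$.

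**Corollary 1.** Equivalence-emptiness and equivalence-universality are undecidable for $\mathrm{PTA}_I^U$s with one clock, one parameter and non-strict invariants, even if all locations are accepting.

*Proof.* Take $\mathcal B$ as constructed above, and fresh actions $\mathsf{start}$ and $\mathsf{end}$. All locations added below have no invariant.

From a new initial location, $\mathcal C_1$ reads $\mathsf{start}$ and resets $x$. It then enters either $\mathcal B$ or a location that loops on $0,1,\bullet$. From each accepting location of $\mathcal B$, an edge labeled $\mathsf{end}$ leads to a location with no outgoing edge. The automaton $\mathcal C_2$ is $\mathcal C_1$ with a third branch, built from $\mathcal W$ as the first is built from $\mathcal B$. Now make all locations accepting.

The two automata accept the same words without $\mathsf{end}$. Consider a word $\mathsf{start}\cdot w\cdot\mathsf{end}$, with the timestamps of $w$ measured from $\mathsf{start}$. It is accepted by $\mathcal C_1$ iff $w\in\mathcal L_p(\mathcal B)$, because the accepting locations of $\mathcal B$ have no invariant. The third branch accepts it only if $w\in\mathcal L_p(\mathcal W)$, and does accept it when moreover $\mathsf{end}$ follows without delay. Hence $\mathcal L_p(\mathcal C_1)=\mathcal L_p(\mathcal C_2)$ iff $p\in\mathrm{Incl}(\mathcal W,\mathcal B)$. ∎

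### E. The sets of integer solutions

We now determine what a synthesis procedure would have to describe. Integers are written in binary. We use the closure of $\mathrm{NSPACE}(n)$ under complement [Imm88, Sze88].

**Theorem 2.** For $S\subseteq\mathbb N$, the following are equivalent.

1. $S=\mathrm{Incl}(\mathcal A,\mathcal B)\cap\mathbb N$ for some one-clock $\mathrm{PTA}_I^U$s $\mathcal A,\mathcal B$ over the single parameter $p$.
2. $S\in\mathrm{NSPACE}(n)$.

In 1, one can always take $\mathcal A=\mathcal W$.

*Proof.* ($1\Rightarrow2$) In a given location of $\mathcal B$, a smaller clock value permits every continuation that a larger one permits. After reading a prefix, it is therefore enough to know the least possible clock value in each location. Each such value is the time elapsed since some earlier event, or since time 0.

If $\mathcal B$ has $h$ locations, a complete deterministic timed automaton with guards and $h+1$ clocks can maintain these values. It stores a partial map from the locations of $\mathcal B$ to its own clocks, and the order in which these clocks were reset. At each event it compares them with the bounds of $\mathcal B$, resets an unused clock, and updates the map.

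Complement this automaton and take its product with $\mathcal A$. The numbers of locations and clocks are bounded independently of $p$, and the constants are $O(p+1)$. Its region graph [AD94] can thus be searched nondeterministically in space $O(\log(p+2))$. So $\mathbb N\setminus S$ is in $\mathrm{NSPACE}(n)$, and hence so is $S$.

($2\Rightarrow1$) Take a nondeterministic linear-space Turing machine for $\mathbb N\setminus S$. By Lemmas 1 and 2, it suffices to find a counter program that has a $(p,p)$-valid sequence iff this machine accepts $p$. With this notion of validity, a program is a nondeterministic machine with counters in $[0,p]$ and tests for $0$ and for $p$. We use the classical simulation of tapes by counters [FMR68].

The cases $p=0$ and $p=1$ are recognized by the sequences $\mathsf{full}_c$ and $\mathsf{inc}_c\mathsf{full}_c$, which we include as needed. The rest of the program first checks that $p\ge2$ by incrementing a counter twice.

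Let $k=\lfloor\log_2p\rfloor\ge1$. A counter can hold any string of $k$ bits. The tape has $O(k)$ bits, so it fits in a fixed number of counters. The program loads $p$ by incrementing a counter until it is full. With auxiliary counters it can copy, compare, double, and halve with remainder. It can therefore compute $k$ and the digits of $p$, and read or write the bit under the head, without exceeding $p$. This suffices to simulate the Turing machine. ∎

For instance, there is a one-clock specification that the watchdog satisfies for an integer $p$ exactly when $p$ is prime.

## IV. A decidable case: no shared parameter

We now allow any number of clocks. Let $\pi$ be a path of an automaton, from its initial location, labeled by the actions of a timed word. An invariant holds throughout a stay in a location iff it holds on entry and on exit. So $\pi$ gives a run iff finitely many *requirements* $t_j-t_i\triangleleft c$ hold. In each of them $i\le j$, and some clock is reset at event $i$ (or $i=0$) and at no event strictly between $i$ and $j$. The list of requirements depends only on $\pi$.

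### A. Retiming a word

The next lemma retimes a word so that violated deadlines can be observed from a few events per time unit. It uses increasing bijections that commute with integer shifts, as in [BL12]. We regard time 0 as event 0.

**Lemma 3.** Let $\mathcal A$ be a parameter-free $\mathrm{PTA}_I^U$ with $H$ clocks, and let $w\in\mathcal L(\mathcal A)$ have timestamps $t_1,\dots,t_n$. There are a word $w'\in\mathcal L(\mathcal A)$ with the same actions and with timestamps $t'_j$, and a set of events, called *checkpoints* and including $0$ and $n$, with the following properties. We write $i^*$ for the first checkpoint at or after $i$.

- (a) For all $j\ge1$, $\lfloor t'_j\rfloor=\lfloor t_j\rfloor$, and $t'_j=t'_{j-1}$ iff $t_j=t_{j-1}$.
- (b) Each interval $[m,m+1)$ with $m\in\mathbb N$ contains at most $2H+3$ checkpoints.
- (c) Let $i\le j$ and let $c\ge1$ be an integer. If $t_j-t_i\triangleleft c$ fails, then $i^*<j$ and $t'_j-t'_{i^*}\triangleleft c$ fails.

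*Proof.* Fix an accepting run on $w$, and regard all clocks as reset at time 0. The *anchors* of $[m,m+1)$ are $m$ and, for each clock, the point of $[m,m+1)$ that is congruent modulo 1 to the time of its last reset strictly before $m+1$. They divide the interval into at most $2H+2$ *cells*: the anchors themselves and the remaining open intervals.

The checkpoints are event 0 and the last event of each cell that contains events. Thus $i$ and $i^*$ always lie in the same cell.

By piecewise linear interpolation, choose an increasing bijection $\varphi_m:\mathbb R\to\mathbb R$ such that:

- $\varphi_m(t+1)=\varphi_m(t)+1$ and $\varphi_m(t)\ge t$ for all $t$;
- $\varphi_m$ fixes the anchors of $[m,m+1)$;
- in each open cell of $[m,m+1)$ that contains events, $\varphi_m$ sends the smallest timestamp to the largest.

Any composition $\varphi$ of these maps fixes the integers, and for $c\in\mathbb Z$ it satisfies
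$$\varphi(t)-\varphi(s)\triangleleft c\iff t-s\triangleleft c.\tag{1}$$
For $t_j\in[m,m+1)$, set $t'_j=\varphi_0\circ\dots\circ\varphi_{m-1}(t_j)$, where an empty composition is the identity. This preserves the order of the timestamps and gives (a) and (b).

Let $i\le j$, $m=\lfloor t_i\rfloor$, $m'=\lfloor t_j\rfloor$ and $\psi=\varphi_m\circ\dots\circ\varphi_{m'-1}$. By (1),
$$t'_j-t'_i\triangleleft c\iff\psi(t_j)-t_i\triangleleft c.\tag{2}$$

Suppose that $t_j-t_i\triangleleft c$ is a requirement of the fixed run. For $m\le k<m'$, event $i$ is the last reset of the relevant clock strictly before time $k+1$. So $\varphi_k$ fixes $t_i$, and therefore $\psi(t_i)=t_i$. By (1) and (2), the requirement holds in $w'$. Hence $w'\in\mathcal L(\mathcal A)$.

Under the hypothesis of (c) we have $t_j-t_i\ge1$, so $m'>m$ and $i^*<j$. By the choice of the maps, $\varphi_m(t_i)\ge t_{i^*}$ and $\psi(t_j)\ge\varphi_m(t_j)$. Therefore
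$$\psi(t_j)-t_{i^*}\ \ge\ \varphi_m(t_j)-\varphi_m(t_i).$$
The right side violates $\triangleleft c$ by (1), so the left side does too. Applying (2) to $i^*$ and $j$ gives (c). ∎

### B. Decidability

A *B-automaton* is a nondeterministic finite automaton with counters, initially zero, which its transitions can increment, reset and check. The value of a word is the minimum, over accepting runs, of the largest counter value checked. Here $\max\emptyset=0$ and $\min\emptyset=\infty$. It is decidable whether the values of a given B-automaton have a finite upper bound on a given regular language [Col09]; see also [AKY08].

**Theorem 3.** Inclusion-emptiness and inclusion-universality are decidable for $\mathrm{PTA}_I^U$s $\mathcal A,\mathcal B$ such that no parameter occurs in both. For arbitrary $\mathrm{PTA}_I^U$s, it is decidable whether a given valuation belongs to $\mathrm{Incl}(\mathcal A,\mathcal B)$.

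*Proof.* All three problems reduce to the following question.

> (Q) Given a parameter-free $\mathcal A$ and any $\mathcal B$, is there a $v$ with $\mathcal L(\mathcal A)\subseteq\mathcal L_v(\mathcal B)$?

Indeed, languages grow with the parameters. For emptiness, set the parameters of $\mathcal A$ to 0. For universality, set those of $\mathcal B$ to 0 and delete the parametric inequalities of $\mathcal A$. As words are finite, this gives $\mathcal A$ the language $\bigcup_v\mathcal L_v(\mathcal A)$. For a given valuation, substitute it and rescale to integer bounds.

*A cost function.* Let $M\ge1$ be an integer bounding the constants in the non-parametric inequalities of $\mathcal B$. Let $K=(2H+3)(M+1)$, where $\mathcal A$ has $H$ clocks. An *annotated word* is a word of $\mathcal L(\mathcal A)$ with a set of checkpoints, including 0, such that any $K+1$ checkpoints span more than $M$ time units. By (b), Lemma 3 produces annotated words.

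In an annotated word, call a non-parametric requirement $t_j-t_i\triangleleft c$ *refuted* in either of two cases:

- $c\le0$ and the requirement fails;
- $c\ge1$, there is a checkpoint among $i,\dots,j-1$, and $t_j-t_{i^*}\triangleleft c$ fails for the first such checkpoint $i^*$.

A refuted requirement fails, since $t_{i^*}\ge t_i$. The *cost of a path* is the maximum of $\lfloor t_j\rfloor-\lfloor t_i\rfloor$ over its parametric requirements. The *cost of an annotated word* is the least cost of an accepting path of $\mathcal B$ that has no refuted requirement.

*The answer to (Q) is yes iff the cost is bounded.* Suppose that inclusion holds for $v$, and let $N\ge0$ be at least all the bounds of $\mathcal B$ under $v$. Every annotated word has an accepting run. Its path has no refuted requirement and has cost at most $N+1$.

Conversely, suppose that all costs are at most $N$. Choose $v$ so that all parametric bounds are at least $N+1$. Given $w\in\mathcal L(\mathcal A)$, apply Lemma 3. Take an accepting path for $w'$ of cost at most $N$ with no refuted requirement. By (a) and (c), a non-parametric requirement that failed in $w$ would be refuted in $w'$. By (a), each parametric requirement has $t_j-t_i<N+1$. So this path accepts $w$ under $v$.

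*Boundedness is decidable.* Encode an annotated word over a finite alphabet. For each $j\ge1$, write $\lfloor t_j\rfloor-\lfloor t_{j-1}\rfloor$ copies of a letter $\mathsf{tick}$, followed by a letter that records:

- the action $a_j$, whether $t_j>t_{j-1}$, and whether $j$ is a checkpoint;
- for each of the (at most $K$) latest checkpoints $k<j$, how $t_j-t_k$ compares with $0,\dots,M$.

The encodings form the untimed language of a timed automaton with guards. To obtain it, add to $\mathcal A$ one clock for the ticks, one for the previous event, and $K$ clocks used cyclically for the checkpoints. These last clocks also verify the spacing condition. The set of encodings is therefore effectively regular [AD94].

A B-automaton reading an encoding guesses a path of $\mathcal B$. For each clock, last reset at event $i$, it stores whether time has elapsed since $i$. It also stores the number $r$ of checkpoints already read from $i$ on, capped at $K+1$.

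The first datum decides the requirements with $c\le0$. For $c\ge1$ there are three cases. If $r=0$, the requirement is not refuted. If $1\le r\le K$, then $i^*$ is the $r$-th latest checkpoint, and the current letter gives the answer. If $r=K+1$, then $t_j-t_{i^*}>M$, and the requirement is refuted. The automaton discards paths with a refuted requirement.

Finally, give each clock a counter. It is incremented on $\mathsf{tick}$, reset with the clock, and checked at each parametric requirement on that clock. This B-automaton computes the cost, so the cited result applies. ∎

By the last statement of Theorem 3, the two problems of Theorem 1 are co-recursively enumerable. The reductions from non-halting then show that they are $\Pi^0_1$-complete.

## V. Application: desert automata

A *desert automaton* [Bal04, Kir04] is a nondeterministic finite automaton in which each transition is either *dry* or a *water* transition. The cost of a path is its largest number of consecutive dry transitions. The value $\Delta_{\mathcal D}(w)$ is the least cost of an accepting path of $\mathcal D$ on $w$, or $\infty$ if there is none. Two desert automata are *equivalent* if they define the same function.

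Let $\mathcal E$ be the desert automaton over $\{0,1,\bullet\}$ with initial state $q_0$, accepting state $q_1$, and the following transitions:

- water transitions from $q_0$ to $q_1$ on $0$ and on $1$;
- a dry loop at $q_1$ on $\bullet$;
- a water transition from $q_1$ to $q_0$ on $\bullet$.

**Theorem 4.** Given a desert automaton $\mathcal D$, it is undecidable whether $\Delta_{\mathcal D}(w)\le\Delta_{\mathcal E}(w)$ for all $w$. Equivalence of desert automata is undecidable.

*Proof.* Take the load system and the automaton $\mathcal B$ from the universality part of Theorem 1. Drop the clock, and delete the *wait* locations of the hops with bound 1. Declare dry the transitions that leave the remaining *wait* locations, and declare all others water. Call the result $\mathcal D$.

Fix $N\in\mathbb N$, put $p=N+1$, and regard the $j$-th letter of a word as an event at time $j$. Consecutive dry transitions of $\mathcal D$ always lie within one hop. On a path of cost at most $N$, a hop with bound $d$ reads at most $d$ letters. So the conclusion of (H2) holds with no error term $\eta$. Conversely, each hop may read exactly $d$ letters, or all the remaining ones if there are fewer, at cost at most $N$. This gives (H1).

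Suppose that $R$ contains no $p$-safe word. If $\Delta_{\mathcal E}(w)\le N$, consecutive markers of $w$ are at most $N+2=T$ positions apart. The first half of the proof of Lemma 1 uses only this spacing and (H1). It therefore gives $\Delta_{\mathcal D}(w)\le N$.

Suppose instead that $R$ contains a $p$-safe word. Take a $p$-safe message in $R$, and let $w$ consist of its markers, separated by exactly $p$ fillers. Then $\Delta_{\mathcal E}(w)=N$, and the markers are exactly $T$ apart. The estimate in the second half of the proof of Lemma 1, without the terms in $\eta$, shows that no path of $\mathcal D$ of cost at most $N$ accepts $w$.

Hence $\Delta_{\mathcal D}\le\Delta_{\mathcal E}$ everywhere iff $R$ has no $p$-safe word for any integer $p\ge1$. This holds iff the two-counter machine does not halt.

The disjoint union of $\mathcal D$ and $\mathcal E$ computes $\min(\Delta_{\mathcal D},\Delta_{\mathcal E})$. It is equivalent to $\mathcal D$ iff $\Delta_{\mathcal D}\le\Delta_{\mathcal E}$ everywhere, so equivalence is undecidable as well. ∎

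## VI. Conclusion

The positive results of [ALR19] for reachability do not extend to timed language inclusion or equivalence, even with one clock and one shared parameter. In that setting, inclusion already defines every set of integers in $\mathrm{NSPACE}(n)$. Without a shared parameter, inclusion-emptiness and inclusion-universality are decidable for any number of clocks.

**Future work.** Theorem 3 does not cover silent transitions or infinite words, and it does not synthesize the set of solutions. Our reduction also relies on the two automata agreeing exactly on the value of $p$. It would be useful to know whether inclusion can be decided approximately, up to a prescribed relative error in the deadlines.
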